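# Optimal switching under weak observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal switching with fixed costs when the signal is seen only through a nonlinear sensor in white noise of large intensity $\epsilon$. The signal is a uniformly mixing Feller process on a compact space, so the filter is in general infinite dimensional. For any number of modes and almost all costs, the long-run value $\lambda^\epsilon$ of the observations satisfies $\epsilon^{-2}\log\lambda^\epsilon\to-I$, where $I\in(0,\infty]$ solves a deterministic problem over cycles of modes. When $I<\infty$, and under non-degeneracy conditions, we also determine $\lambda^\epsilon$ up to a factor $1+o(1)$ in terms of tails of the stationary filter. We do so in two cases: when all modes have the same mean revenue, and when there are two modes with different mean revenues and finitely many signal states. In the first case a rule with one scalar threshold per switch is asymptotically optimal.

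## 1. Introduction

A manager runs a facility with finitely many production modes. The revenue in each mode depends on a signal $X$, each change of mode has a fixed cost, and the manager sees only the process
$$d\xi_t=h(X_t)\,dt+\epsilon\,dB_t .$$
We ask what these observations are worth, and how they should be used, when $\epsilon$ is large. Her beliefs then hardly move, while the cost of acting on them stays the same. A switch therefore pays only after a rare run of observations.

Under full information the switching problem is well understood, see [DHP10]. The incomplete information problem was formulated and treated numerically in [LNO14]. Analytical solutions typically need a one-dimensional filter, as for the two-state signals in [DZZ10] and [G16]. The related long-run problem of trading an observed Ornstein–Uhlenbeck process by thresholds is solved in [B10].

Our starting point is the paper of Olofsson [O18], which treats two modes, a Brownian signal and a linear sensor. He reduces the problem to a scalar one with full information, proves monotonicity in $\epsilon$ and, following [F78], bounds the loss as $\epsilon\to0$. The limit $\epsilon\to\infty$ appears in his numerical example, and he names nonlinear filters as the eventual goal. For a single decision, the value of weak information is a classical subject, see [RS84] and [KMS08]. We know of no corresponding asymptotics for repeated switching with a multidimensional nonlinear filter.

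We obtain such asymptotics for uniformly mixing signals on compact spaces. For almost all costs, the long-run value of the observations decays at an exponential rate $I$. This rate is the least rarity of observations at which some cycle of switches becomes profitable.

If $I<\infty$, all modes have the same mean revenue, and two regularity conditions hold, the problem becomes asymptotically scalar. The manager follows a single cycle and watches one linear statistic of the filter in each mode. She earns the fraction $1/e$ of a tail expectation of the stationary filter, and no strategy does asymptotically better. For two modes with different mean revenues and a finite state space we prove a similar formula, under further non-degeneracy conditions.

The large deviation estimates follow the scheme of Freidlin and Wentzell [FW12], and the use of Hilbert's metric in filtering comes from [AZ97]. The constant $1/e$ is that of stopping a Brownian motion with negative drift, compare [DLT72]. Reading hitting rates from stationary tails is the heuristic of [A89]. We turn it into a verification argument that covers all strategies.

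Section 2 formulates the problem and Section 3 states the results. These are proved in Section 4. Section 5 contains two examples and Section 6 concludes.

## 2. Problem formulation and preliminaries

### 2.1. Assumptions

Let $X$ be a Feller process with càdlàg paths on a compact metric space $E$, with semigroup $P_t$, generator $\mathcal L$ and invariant law $\nu$. We assume that for some $\kappa\in(0,1)$,
$$\kappa\nu\le P_1(x,\cdot)\le\kappa^{-1}\nu,\qquad x\in E. \tag{2.1}$$
Examples are irreducible finite chains, reflected Brownian motion in an interval, and smooth elliptic diffusions on compact connected manifolds. Probability measures on $E$ are called *beliefs*, and $\|\cdot\|$ is the total variation norm. By (2.1),
$$\|\pi P_t-\pi'P_t\|\le(1-\kappa)^{\lfloor t\rfloor}\|\pi-\pi'\|. \tag{2.2}$$

The sensor $h:E\to\mathbb R^q$ is continuous, and $B$ is a Brownian motion independent of $X$. The modes are $\mathcal Q=\{0,\dots,d\}$, $d\ge1$, with continuous revenues $\psi_i$. The costs are constants satisfying
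$$c_{ii}=0,\qquad c_{ij}>0\quad(i\ne j),\qquad c_{ik}<c_{ij}+c_{jk}\quad(j\notin\{i,k\}). \tag{2.3}$$

After subtracting a constant we have $\max_i\nu(\psi_i)=0$. Modes with $\nu(\psi_i)=0$ are called *best*, and the problem is *balanced* if all modes are best. For a best mode put
$$\Psi_i=\int_0^\infty P_t\psi_i\,dt,\qquad\text{so that}\quad\mathcal L\Psi_i=-\psi_i .$$

These assumptions are in force throughout. The letters $C,\omega$ denote positive constants independent of $\epsilon$. Unless stated otherwise, $o(1)$ and $\sim$ refer to $\epsilon\to\infty$.

### 2.2. The incomplete information problem

Let $(\mathcal F_t)$ be the usual augmentation of the filtration of $\xi$, and let $\pi_t$ be the law of $X_t$ given $\mathcal F_t$. We write $\mathbb P_\pi$ when $X_0$ has law $\pi$.

We use the following standard facts, see [BC09] and [K71]. The filter is a Feller process with weakly continuous paths. If $\mathbb E'$ integrates over an independent copy $X'$ of the signal, then
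$$\pi_t(f)=\frac{\mathbb E'[f(X'_t)\mathcal E_t]}{\mathbb E'[\mathcal E_t]},\qquad\log\mathcal E_t=\frac1{\epsilon^2}\int_0^th(X'_s)\cdot d\xi_s-\frac1{2\epsilon^2}\int_0^t|h(X'_s)|^2ds. \tag{2.4}$$
For $f$ in the domain of $\mathcal L$,
$$d\pi_t(f)=\pi_t(\mathcal Lf)\,dt+\epsilon^{-1}\operatorname{Cov}_{\pi_t}(f,h)\cdot d\hat B_t, \tag{2.5}$$
where $\hat B$ is the innovation Brownian motion.

For the stationary model on the whole time axis, let $\pi_*$ be the law of $X_0$ given all observations before time $0$. The distribution of this *stationary filter* is invariant for the Markov process $\pi_t$.

A strategy $\mu$ consists of stopping times $\tau_1\le\tau_2\le\cdots$ and $\mathcal F_{\tau_n}$-measurable modes $\iota_n\neq\iota_{n-1}$, with finite expected number of switches on bounded intervals. The current mode is $\mu_t$. Put
$$J(T,\mu)=\mathbb E_\nu\Big[\int_0^T\pi_t(\psi_{\mu_t})\,dt-\sum_{\tau_n\le T}c_{\iota_{n-1}\iota_n}\Big],\qquad v_i^\epsilon(T)=\sup_{\mu:\ \iota_0=i}J(T,\mu).$$
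By stationarity, $v_i^\epsilon(T)-\max c_{jk}$ is superadditive in $T$. Hence
$$\lambda^\epsilon=\lim_{T\to\infty}v_i^\epsilon(T)/T\ \ge0$$
exists, and it does not depend on $i$. Without observations the corresponding limit is $0$. Thus $\lambda^\epsilon$ is the value of the observations per unit time.

### 2.3. Rare beliefs and cycles of modes

A *control* is a square integrable $\mathbb R^q$-valued function $u$ of time. Its *action* is $A(u)=\frac12\int|u|^2$. Define
$$\Phi_t(\pi,u)(f)=\frac{\mathbb E_\pi\big[f(X_t)\exp\int_0^tu_s\cdot h(X_s)\,ds\big]}{\mathbb E_\pi\big[\exp\int_0^tu_s\cdot h(X_s)\,ds\big]}.$$
By the Feynman–Kac formula, for $f$ in the domain of $\mathcal L$,
$$\tfrac d{dt}\Phi_t(f)=\Phi_t(\mathcal Lf)+u_t\cdot\operatorname{Cov}_{\Phi_t}(f,h). \tag{2.6}$$
For a control on $(-\infty,0]$ let $\pi^u=\lim_{t\to\infty}\Phi_t(\nu,u(\cdot-t))$, which exists by Lemma 4.1. Set
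$$K_r=\{\pi^u:A(u)\le r\},$$
and let $K_r^\eta$ be the set of beliefs within norm distance $\eta$ of $K_r$. Informally, $K_r$ consists of the beliefs that the filter approaches within time $e^{r\epsilon^2}$.

Let $i,j$ be best modes, possibly equal. A *route* $\theta$ from $i$ to $j$ is a finite deterministic sequence of switches that leaves $i$ at time $0$, passes through no best mode, and enters $j$ for good at a time $|\theta|\ge0$. An immediate switch from $i$ to $j\neq i$ is a route. If $c(\theta)$ is its total cost, its gain over staying in $i$ is
$$g_\theta(\pi)=\int_0^\infty\pi P_t(\psi_{\theta_t}-\psi_i)\,dt-c(\theta).$$
By (2.2) there are $C,\beta>0$, independent of $\theta$, such that
$$|g_\theta(\pi)-g_\theta(\pi')|\le C\|\pi-\pi'\|,\qquad g_\theta(\nu)\le-\beta(1+|\theta|). \tag{2.7}$$

Let $w_{ij}(r)$ be the supremum of $g_\theta(\pi)$ over $\pi\in K_r$ and all routes from $i$ to $j$, with $\sup\emptyset=-\infty$. A *cycle* is a simple directed cycle of best modes, loops included. With $\inf\emptyset=\infty$, put
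$$\Gamma(r)=\max_{\text{cycles }\gamma}\sum_{(i,j)\in\gamma}w_{ij}(r),\qquad I=\inf\{r:\Gamma(r)\ge0\},\qquad\bar I=\inf\{r:\Gamma(r)>0\}.$$

## 3. Main results

We first record a reformulation that is used in the statements. For best modes we call $S_{ij}(\pi)=\pi(\Psi_j-\Psi_i)$ the *price* of the switch from $i$ to $j$.

**Proposition 3.1.** *In a balanced problem, uniformly in $T$, $\mu$ and $\epsilon$,*
$$J(T,\mu)=\mathbb E_\nu\sum_{\tau_n\le T}\big(S_{\iota_{n-1}\iota_n}(\pi_{\tau_n})-c_{\iota_{n-1}\iota_n}\big)+O(1).$$

Conversely, suppose that the only income is a payment $H_j(X)-H_i(X)$ at each switch, with $H_i$ in the domain of $\mathcal L$. Up to a bounded term this is the balanced problem with $\psi_i=-\mathcal LH_i$. Balance is thus automatic when one trades a stationary asset.

**Theorem 3.1 (Exponential rate).** *We have $I>0$. If $0<r<I$, there is a constant $C$ such that, for all large $\epsilon$ and all $T$ and $i$,*
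$$v_i^\epsilon(T)\le Te^{-r\epsilon^2}+C.$$
*If $r>\bar I$, then likewise $v_i^\epsilon(T)\ge Te^{-r\epsilon^2}-C$. On each ray $\{tc:t>0\}$ of cost matrices, $I=\bar I$ with at most countably many exceptions. Whenever $I=\bar I$, and so for almost all costs,*
$$\lim_{\epsilon\to\infty}\epsilon^{-2}\log\lambda^\epsilon=-I.$$

The rarities of the switches in a cycle do not add up. The manager can wait in a best mode at no cost, so only the rarest switch determines the rate.

We next determine $\lambda^\epsilon$ itself. In a balanced problem, for $i\ne j$,
$$w_{ij}(r)=\phi_{ij}(r)-c_{ij},\qquad\phi_{ij}(r)=\max_{K_r}S_{ij}.$$
When $I<\infty$ we consider two conditions.

**(R)** Exactly one cycle $\gamma$ satisfies $\sum_\gamma\phi_{ij}(I)=\sum_\gamma c_{ij}$, and $s_{ij}=\phi_{ij}'(I)$ exists for each of its edges.

**(N)** For $(i,j)\in\gamma$, $\operatorname{Cov}_\pi(\Psi_j-\Psi_i,h)\ne0$ at every maximizer $\pi$ of $S_{ij}$ on $K_I$.

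Define
$$\ell_{ij}(a)=\mathbb E\big[\pi_*(\psi_j-\psi_i)^+;\ S_{ij}(\pi_*)>a\big],\qquad\Lambda^\epsilon=\sup\Big\{\min_{(i,j)\in\gamma}\ell_{ij}(a_{ij}):\ \sum_\gamma a_{ij}=\sum_\gamma c_{ij}\Big\}.$$

**Theorem 3.2 (Balanced problems).** *Let the problem be balanced, let $I<\infty$, and assume (R) and (N). Then*
$$\lambda^\epsilon\sim e^{-1}\Lambda^\epsilon .$$
*Let the levels $a_{ij}=a_{ij}^\epsilon$ attain $\Lambda^\epsilon$ up to a factor $1+o(1)$. Consider the strategy that follows $\gamma$ and switches from $i$ to $j$ as soon as*
$$S_{ij}(\pi_t)\ge a_{ij}+s_{ij}\epsilon^{-2}.$$
*It satisfies $\liminf_{T\to\infty}J(T,\mu)/T\sim\lambda^\epsilon$.*

In words, the manager divides the cost of the cycle among its edges so as to equalize the quantities $\ell_{ij}$. She then demands a margin $s_{ij}\epsilon^{-2}$ at each switch. The next result shows when the hypotheses hold and makes $I$ explicit for small costs.

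**Proposition 3.2.** *Let the problem be balanced.*

*(a) Condition (R) holds for almost every cost matrix with $I<\infty$.*

*(b) Suppose that $E\subset\mathbb R$, that $P_t$ preserves monotonicity, that $h$ is real and strictly increasing, and that $\psi_j-\psi_i$ is strictly monotone for $i\ne j$. Then (N) holds whenever $I<\infty$.*

*(c) Suppose that $\operatorname{Cov}_\nu(\Psi_j-\Psi_i,h)\ne0$ for all $i\ne j$. For the costs $tc$ with $t$ small, $I$ is finite and (N) holds. Moreover, as $t\to0$,*
$$I\sim\frac{t^2}2\min_\gamma\Big(\frac{\sum_\gamma c_{ij}}{\sum_\gamma\Sigma_{ij}}\Big)^2,\qquad\Sigma_{ij}^2=\int_0^\infty\big|\operatorname{Cov}_\nu(P_s(\Psi_j-\Psi_i),h)\big|^2ds.$$

Finally, consider an unbalanced problem with two modes. By subtracting the revenue of the best mode we may take $\psi_0=0$ and $\psi_1=\psi$ with $\nu(\psi)<0$. Put $c=c_{01}+c_{10}$ and
$$\alpha_t=\int_0^tP_s\psi\,ds,\qquad W(\pi)=\max_{t\ge0}\pi(\alpha_t),\qquad\phi(r)=\max_{K_r}W,$$
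so that $\Gamma=\phi-c$.

**Theorem 3.3 (Two unbalanced modes).** *Let $E$ be finite and $I<\infty$. Assume that $s=\phi'(I)$ exists, that $\pi(\alpha_t)$ has a unique maximizer $(\hat\pi,\hat t)$ on $K_I\times[0,\infty)$, and that*
$$\operatorname{Cov}_{\hat\pi}(\alpha_{\hat t},h)\ne0,\qquad D:=-\hat\pi P_{\hat t}(\mathcal L\psi)>0.$$
*Then $s>0$ and*
$$\lambda^\epsilon\sim e^{\chi/s-1}\,\hat\pi(\psi)\,\mathbb P\big(W(\pi_*)>c\big),\qquad\chi=\frac1{2D}\int_0^{\hat t}\big|\operatorname{Cov}_{\hat\pi P_t}(P_{\hat t-t}\psi,h)\big|^2dt.$$

The extra factor $e^{\chi/s}$ is due to the observations made while the facility is open, which help in timing the closure.

## 4. Proof of the main results

We first collect estimates for the filter and reduce the problem to a sum over excursions. This gives Theorem 3.1. We then construct a potential for the rare high values of a price, and use it to prove Theorems 3.2 and 3.3.

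### 4.1. Stochastic filtering

**Lemma 4.1.** *For each $R>0$ there are $C,\omega$ such that, for controls of action at most $R$,*
$$\|\Phi_t(\pi,u)-\Phi_t(\pi',u')\|\le Ce^{-\omega t}1_{\{\pi\ne\pi'\}}+C\int_0^te^{-\omega(t-s)}|u_s-u'_s|\,ds. \tag{4.1}$$
*The limit $\pi^u$ exists and is equivalent to $\nu$. The set $K_r$ is norm compact and $K_rP_t\subset K_r$. For $r\le r'\le R$ we have $K_{r'}\subset K_r^\eta$ with $\eta=C(\sqrt{r'}-\sqrt r)$.*

*Proof.* Hilbert's distance between two beliefs is the essential oscillation of $\log(d\pi/d\pi')$. It dominates $\frac12\|\pi-\pi'\|$, is unchanged by normalization, and is not increased by positive kernels. A kernel lying between $b\nu$ and $b^{-1}\nu$ has an image of diameter at most $4\log(1/b)$ and contracts by the factor $(1-b^2)/(1+b^2)$, see [LO04, Section 3].

The unnormalized kernel of $\Phi$ over a unit interval is of this kind, with $b=\kappa\exp(-\|h\|_\infty\sqrt{2R})$. Replacing $u$ by $u'$ on an interval moves the belief at its end by at most $2\|h\|_\infty\int|u-u'|$ in Hilbert's distance. Summing over unit intervals gives (4.1). Existence of $\pi^u$ follows, and the last unit interval gives equivalence to $\nu$.

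On a finite interval, bounded convergence shows that $u\mapsto\Phi_t(\nu,u)$ is continuous from bounded sets with the weak $L^2$ topology to the norm topology. By (4.1) the same holds for $u\mapsto\pi^u$, so $K_r$ is compact. The two inclusions follow by appending the zero control and by rescaling $u$. ∎

Divide $[0,T]$ into $n$ equal cells, and let $u^n$ be the derivative of the piecewise linear interpolation of $B/\epsilon$. Then $2\epsilon^2A(u^n)$ is chi-square distributed with $nq$ degrees of freedom.

**Lemma 4.2.** *Fix $T,R,\eta>0$. For every large $n$, then for all large $\epsilon$ and all $\pi$,*
$$\mathbb P_\pi\Big(A(u^n)\le R,\ \sup_{t\le T}\|\pi_t-\Phi_t(\pi,u^n)\|>\eta\Big)\le e^{-R\epsilon^2}.$$

*Proof.* Let $H=h(X')$, let $H^n$ consist of its averages over the cells, and put
$$\Delta=\sup_{t\le T}\Big|\log\mathcal E_t-\int_0^tH\cdot u^n\,ds\Big|,\qquad\delta_n=\|H-H^n\|_{L^2[0,T]}+n^{-1/2}.$$
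Strong continuity of $P_t$ gives $\sup_x\mathbb E_x|h(X_t)-h(x)|^2\to0$ as $t\to0$. Hence $\mathbb E'\delta_n\to0$ as $n\to\infty$, uniformly in $\pi$.

Fix $X'$. We have $\log\mathcal E_t=\epsilon^{-1}\int_0^tH\cdot dB+O(\epsilon^{-2})$. At grid points, $\int_0^tH\cdot u^nds=\epsilon^{-1}\int_0^tH^n\cdot dB$. Apply the exponential martingale inequality to $\int(H-H^n)\cdot dB$, and on each cell to $\int H\cdot dB$ and to $B$. This gives
$$\mathbb P(\Delta>C\epsilon^{-2}+x\mid X')\le Cn\exp\big(-\epsilon^2x^2/(C\delta_n^2)\big),$$
with $C$ independent of $n$.

For large $\epsilon$, the conditional $L^{2\epsilon^2}$ norms of $\Delta$ and $e^\Delta$ are therefore at most $C\delta_n$ and $C$. Since $e^\Delta-1\le\Delta e^\Delta$, the inequalities of Hölder and Minkowski yield
$$\big\|\mathbb E'[e^\Delta-1]\big\|_{L^{\epsilon^2}}\le C\,\mathbb E'\delta_n .$$
On $\{A(u^n)\le R\}$ the integrals $\int_0^tH\cdot u^n$ are bounded, so (2.4) gives $\|\pi_t-\Phi_t(\pi,u^n)\|\le C_R\,\mathbb E'[e^\Delta-1]$. By Markov's inequality the probability in question is at most $(C_RC\,\mathbb E'\delta_n/\eta)^{\epsilon^2}$. ∎

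**Lemma 4.3.** *Fix $r,\eta>0$. The following hold for large $\epsilon$.*

*(a) For some $r'>r$ and all integers $k\geq0$,*
$$\mathbb P_\nu\big(\pi_t\notin K_r^\eta\text{ for some }t\in[k,k+1]\big)\le e^{-r'\epsilon^2},\qquad\mathbb P(\pi_*\notin K_r^\eta)\le e^{-r'\epsilon^2}.$$

*(b) If $\hat\pi\in K_r$ and $T_0$ is fixed and large, then $\inf_\pi\mathbb P_\pi(\|\pi_{T_0}-\hat\pi\|\le\eta)\ge e^{-(r+o(1))\epsilon^2}$. The same bound holds for $\pi_*$.*

*(c) We have $\sup_{\pi,t}\mathbb P_\pi(\|\pi_t-\pi P_t\|>\eta)\le e^{-\omega\epsilon^2}$. On a fixed bounded time interval, the supremum over $t$ may be placed inside the probability.*

*(d) If $f$ is Borel, bounded by $1$ and $1$-Lipschitz in norm, then for even integers $L$ and all $\pi$,*
$$|\mathbb E_\pi f(\pi_L)-\mathbb Ef(\pi_*)|\le Ce^{-\omega L}.$$

*Proof.* (a) Choose $R>r$ with $K_R\subset K_r^{\eta/3}$. Choose an integer $T_0$ for which the first term in (4.1) is below $\eta/3$, and apply Lemma 4.2 on $[0,T_0+1]$ with $\eta/3$. Note that $\Phi_t(\nu,u)\in K_R$ when $A(u)\le R$.

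Outside an event of probability at most $e^{-(R+o(1))\epsilon^2}$, the filter thus lies in $K_r^\eta$ on $[T_0,T_0+1]$, whatever its initial value. If it starts at $\nu$, it lies there on all of $[0,T_0+1]$. Now use the Markov property and the invariance of the law of $\pi_*$.

(b) Write $\hat\pi=\pi^u$ with $A(u)\le r$, and let $\bar u$ consist of the cell averages of $u(\cdot-T_0)$ on $[0,T_0]$. For large $T_0$ and $n$, (4.1) puts $\Phi_{T_0}(\pi,u^n)$ within $\eta/2$ of $\hat\pi$ whenever $u^n$ is in a small fixed ball around $\bar u$. This Gaussian event has probability at least $e^{-(r+o(1))\epsilon^2}$. Apply Lemma 4.2 with $R=r+1$.

(c) On a bounded interval use Lemma 4.2 with $R$ small, and (4.1) with $u'=0$. For $t>T_0$ restart at time $t-T_0$, where $T_0$ is so large that all beliefs $\pi P_{T_0}$ are within $\eta/3$ of $\nu$.

(d) Run two filters with the same observations for one time unit, from beliefs $m$ and $m'$. Write $m-m'=\frac12\|m-m'\|(m_+-m_-)$ with beliefs $m_\pm$. Let $Q$ be the unnormalized kernel in (2.4). Then
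$$\|m_\pm Q-m_\pm P_1\|\le\zeta_\pm:=\mathbb E'_{m_\pm}|\mathcal E_1-1|.$$
The new distance between the filters is at most
$$\frac{\|(m-m')Q\|+|(m-m')Q1|}{mQ1}\le\|m-m'\|\,(1-\kappa+\zeta_++\zeta_-)\,\mathbb E'_m[\mathcal E_1^{-1}].$$
Whatever the law of the true signal, $\zeta_\pm=O(\epsilon^{-1})$ and $\mathbb E'_m[\mathcal E_1^{-1}]=1+O(\epsilon^{-1})$ in $L^2$. So the expected distance contracts by the factor $1-\kappa/2$.

Consequently $\pi_L$ is within $Ce^{-\omega L}$, in mean, of the filter restarted from $\nu$ at time $L/2$. The law of the latter depends on $\pi$ only through $\pi P_{L/2}$. Conclude by (2.2) and invariance. ∎

### 4.2. Reduction to a sum over excursions

At bounded cost we may assume that a strategy starts in a best mode and ends in one at time $T$. An *excursion* runs from a departure from a best mode $i$, at time $\sigma$, to the next arrival in a best mode $j$, at time $\rho\ge\sigma$. Its gain is
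$$\mathcal G=\int_\sigma^\rho\pi_t(\psi_{\mu_t})\,dt+\pi_\rho(\Psi_j)-\pi_\sigma(\Psi_i)-(\text{costs paid}).$$
By (2.5), $\pi_t(\Psi_i)+\int_0^t\pi_s(\psi_i)ds$ is a martingale for each best mode. Optional stopping between the excursions gives
$$J(T,\mu)=\mathbb E_\nu\sum\mathcal G+O(1). \tag{4.2}$$
In a balanced problem each switch is an excursion, so this proves Proposition 3.1.

**Lemma 4.4.** *Fix $r,\eta>0$, and let $r'>r$ be as in Lemma 4.3(a). For large $\epsilon$ and every strategy $\mu$, there is a strategy $\tilde\mu$ that switches only at beliefs in $K_r^\eta$ and satisfies*
$$J(T,\mu)\le J(T,\tilde\mu)+C(T+1)e^{-r'\epsilon^2}.$$

*Proof.* On each interval $[k,k+1)$, let $\tilde\mu$ copy $\mu$ strictly before the first exit of the filter from the weakly closed set $K_r^\eta$. Afterwards let it keep its mode until time $k+1$. This costs at most $C$ for each interval containing an exit. ∎

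We also need to compare an excursion with a route. Put $Y_t=\|\pi_t-\pi_0P_t\|$. Uniformly in $\pi$ and in bounded stopping times $\rho$,
$$\mathbb E_\pi\Big[\int_0^\rho Y_t\,dt+Y_\rho\Big]\le o(1)\,\mathbb E_\pi[1+\rho]. \tag{4.3}$$
Indeed, let $\zeta_k=\sup_{t\le1}\|\pi_{k+t}-\pi_kP_t\|$. Then $Y_{k+1}\le(1-\kappa)Y_k+\zeta_k$, and $Y_t\le Y_k+\zeta_k$ on $[k,k+1]$. The quantity in brackets is therefore at most $C\sum_{k\le\rho}\zeta_k$. By Lemma 4.3(c), $\mathbb E[\zeta_k\mid\mathcal F_k]=o(1)$ uniformly, and (4.3) follows.

Finally, recall that if a finite graph with edge weights $w_{ij}$ has no cycle of positive weight, then there are *potentials* $p_i$ with $w_{ij}+p_j-p_i\le0$. One takes for $p_i$ the largest weight of a path starting at $i$.

### 4.3. Proof of Theorem 3.1

By (2.7) and Lemma 4.1, $\Gamma(r)<0$ for small $r$. Thus $I>0$.

Let $0<r<I$. All cycles have negative weight, and they keep it if the edge weights are slightly increased. Using (2.7), we find potentials and $\eta,\eta_0>0$ such that $g_\theta+p_j-p_i\le-\eta_0$ on $K_r^\eta$ for every route from $i$ to $j$. The same quantity is at most $C-\beta|\theta|$. Hence, for some $\eta_1>0$,
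$$g_\theta+p_j-p_i\le-\eta_1(1+|\theta|)\quad\text{on }K_r^\eta .$$

Consider an excursion that starts at a belief $\pi_\sigma\in K_r^\eta$. Its switches form a random route $\theta$. The difference $\mathcal G-g_\theta(\pi_\sigma)$ is bounded by a constant times the bracket in (4.3), for the filter restarted at $\sigma$. For large $\epsilon$ it follows that
$$\mathbb E[\mathcal G+p_j-p_i\mid\mathcal F_\sigma]\le0.$$
The potentials telescope. So (4.2) gives $J(T,\tilde\mu)\le C$ for the strategies of Lemma 4.4, and the upper bound follows.

Now let $\bar I<r_1<r$. There is a cycle of routes $\theta^1,\dots,\theta^m$, and there are beliefs $\pi^1,\dots,\pi^m\in K_{r_1}$, with total gain $2g>0$. The total stays above $g$ if each belief is moved by at most a small $\eta$.

Fix a large $T_0$ exceeding the durations of these routes, and divide time into blocks of length $2T_0$. At the middle of each block, compare the filter with the belief $\pi^k$ that is next in turn. If they are within $\eta$, execute $\theta^k$. The conditional expected gain of that excursion is exactly $g_{\theta^k}(\pi_\sigma)$.

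If $N$ routes are executed in the complete blocks of $[0,T]$, then (4.2) gives $J\ge g\,\mathbb EN/m-C$. By Lemma 4.3(b),
$$\mathbb EN\ge\lfloor T/(2T_0)\rfloor\,e^{-(r_1+o(1))\epsilon^2}.$$
This proves the lower bound.

Lastly, $\Gamma$ vanishes on $(I,\bar I)$. For the costs $tc$ and fixed $r$, $\Gamma(r)$ is strictly decreasing in $t$. The intervals $(I,\bar I)$ belonging to different $t$ are thus disjoint, so only countably many are nonempty. ∎

### 4.4. High values of a price

Fix $I\in(0,\infty)$. Let $S,y,y^\epsilon,z$ be weakly continuous functions of the belief, with $z$ taking values in $\mathbb R^q$. Suppose that they are bounded and norm Lipschitz uniformly in $\epsilon$, that $y^\epsilon\to y$ uniformly, and that
$$dS(\pi_t)=-y^\epsilon(\pi_t)\,dt+\epsilon^{-1}z(\pi_t)\cdot d\hat B_t,\qquad\tfrac d{dt}S(\Phi_t)=-y(\Phi_t)+u_t\cdot z(\Phi_t). \tag{4.4}$$
Put $\phi(r)=\max_{K_r}S$. Assume that $s=\phi'(I)$ exists and that $z\ne0$ at every maximizer of $S$ on $K_I$. Define
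$$f_a=(y^\epsilon)^+1_{\{S>a\}},\qquad\ell(a)=\mathbb Ef_a(\pi_*).$$
A quantity is *negligible* if it is $O(e^{-r\epsilon^2})$ for some $r>I$. A level $a=a^\epsilon$ is *admissible* if $a\to\phi(I)$ and $\ell(a)\ge e^{-(I+o(1))\epsilon^2}$.

**Lemma 4.5.** *(a) We have $s>0$, and $|z|^2=2sy$ at every maximizer.*

*(b) The level $\phi(I)$ is admissible, and $\ell(a)$ is negligible for fixed $a>\phi(I)$.*

*(c) If $a$ is admissible and $x\in\mathbb R$, then $\ell(a+xs\epsilon^{-2})\sim e^{-x}\ell(a)$.*

*Proof.* (a) Let $\pi^u$ be a maximizer, with $A(u)\le I$, and evaluate $y,z$ there. Append a constant control $v$ for a time $t$. The action becomes at most $I+t|v|^2/2$. Letting $t\to0$ in (4.4) gives
$$-y+v\cdot z\le s|v|^2/2\qquad\text{for all }v .$$
As $z\ne0$, we obtain $s>0$ and $y\ge|z|^2/(2s)$.

For the converse, remove the last $t$ time units of $u$. This saves the action $A_t=\frac12\int_{-t}^0|u|^2$. By (4.4), as $t\to0$,
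$$(s+o(1))A_t=\phi(I)-\phi(I-A_t)\le-t(y+o(1))+\sqrt{2tA_t}\,(|z|+o(1)).$$
Maximizing over the value of $A_t$ gives $y\le|z|^2/(2s)$.

(b) Append to a maximizer, for a short time, a control with $v\cdot z>y$. This produces beliefs with $S>\phi(I)$ and $y>0$ in $K_r$, for any $r>I$. Lemma 4.3(b) gives the first claim, and Lemma 4.3(a) gives the second.

(c) Fix $0<\delta<s$. By (a) and the compactness of $K_I$, for all small $\eta$ and large $\epsilon$,
$$0<\frac{|z|^2}{2(s+\delta)}\le y^\epsilon\le\frac{|z|^2}{2(s-\delta)}\qquad\text{on }K_I^{2\eta}\cap\{S\ge\phi(I)-\eta\}. \tag{4.5}$$
Let $x>0$, $b=a+xs\epsilon^{-2}$ and $\varsigma=s\pm\delta$. Take a function $\varphi$ with
$$\varphi'(w)=\exp\big(\epsilon^2(\min(w,b)-a)^+/\varsigma\big)-1.$$
This derivative is Lipschitz, so Itô's formula applies to $\varphi(S(\pi_t))$. In stationarity its drift has mean zero. With all functions evaluated at $\pi_*$, this reads
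$$\mathbb E[y^\epsilon;S>a]-e^{xs/\varsigma}\,\mathbb E[y^\epsilon;S>b]=\mathbb E\Big[e^{\epsilon^2(S-a)/\varsigma}\Big(y^\epsilon-\frac{|z|^2}{2\varsigma}\Big);\ a<S\le b\Big].$$
The integrands are bounded, and $\mathbb P(\pi_*\notin K_I^{2\eta})$ is negligible. By (4.5), up to negligible terms,
$$e^{xs/(s+\delta)}\ell(b)\le\ell(a)\le e^{xs/(s-\delta)}\ell(b).$$
Divide by $\ell(a)$, let $\epsilon\to\infty$, and then let $\delta\to0$. For $x<0$ use the same inequalities with the two levels interchanged. ∎

The next lemma supplies the function used in the verification arguments. Put
$$F_\varsigma(x)=\begin{cases}\varsigma\epsilon^{-2}\exp(\epsilon^2x/\varsigma),&x\le0,\\ \varsigma\epsilon^{-2}+x,&x>0.\end{cases}$$
Note that $x+\varsigma\epsilon^{-2}\le F_\varsigma(x)\le x^++\varsigma\epsilon^{-2}$.

**Lemma 4.6.** *Let $b$ be admissible. There are Borel functions $Z$ and $\bar f$, with $0\le Z\le C\epsilon^3$ and $\bar f=(1+o(1))\ell(b)$ uniformly, such that for bounded stopping times $\sigma\le\tau$,*
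$$\mathbb E[Z(\pi_\tau)-Z(\pi_\sigma)\mid\mathcal F_\sigma]=\mathbb E\Big[\int_\sigma^\tau(\bar f-f_b)(\pi_t)\,dt\ \Big|\ \mathcal F_\sigma\Big]. \tag{4.6}$$
*For $0<\delta<s$ and all small $\eta$, uniformly on $K_I^\eta$,*
$$F_{s-\delta}(S-b)-o(\epsilon^{-2})\le Z\le F_{s+\delta}(S-b)+o(\epsilon^{-2}). \tag{4.7}$$

*Proof.* Let $L=2\lceil\epsilon^3\rceil$, and set
$$Z(\pi)=\mathbb E_\pi\int_0^Lf_b(\pi_t)\,dt,\qquad\bar f(\pi)=\mathbb E_\pi f_b(\pi_L).$$
The strong Markov property gives (4.6).

Between $f_b$ and each of $f_{b\pm\epsilon^{-3}}$ lies a bounded function with Lipschitz constant $C\epsilon^3$. By Lemma 4.3(d), $\bar f$ lies between $\ell(b+\epsilon^{-3})$ and $\ell(b-\epsilon^{-3})$, up to the negligible error $C\epsilon^3e^{-\omega L}$. Both bounds are $(1+o(1))\ell(b)$, by Lemma 4.5(c) and monotonicity.

For $\varsigma=s\pm\delta$, Itô's formula gives
$$Z(\pi)-F_\varsigma(S(\pi)-b)=\mathbb E_\pi\int_0^L\mathcal R(\pi_t)\,dt-\mathbb E_\pi F_\varsigma(S(\pi_L)-b),$$
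where
$$\mathcal R=(y^\epsilon)^-1_{\{S>b\}}+e^{\epsilon^2(S-b)/\varsigma}\Big(\frac{|z|^2}{2\varsigma}-y^\epsilon\Big)1_{\{S\le b\}}.$$
Since $s>0$, we have $S(\nu)<\phi(I)$. The terminal term is therefore $O(e^{-\omega\epsilon^2})$, by Lemma 4.3(c) and (2.2).

The function $\mathcal R$ is bounded, and it is $O(e^{-\omega\epsilon^2})$ where $S<\phi(I)-\eta$. On the set in (4.5) it is nonnegative for $\varsigma=s-\delta$ and nonpositive for $\varsigma=s+\delta$. If $\pi\in K_I^\eta$, then $\pi P_t\in K_I^\eta$, so $\mathbb P_\pi(\pi_t\notin K_I^{2\eta})\le e^{-\omega\epsilon^2}$ for every $t$. Thus (4.7) holds with error $O(Le^{-\omega\epsilon^2})$. ∎

### 4.5. Proof of Theorem 3.2

By (2.5), (2.6), (R) and (N), Section 4.4 applies to each edge of $\gamma$, with
$$S=S_{ij},\qquad y^\epsilon(\pi)=y(\pi)=\pi(\psi_j-\psi_i),\qquad z(\pi)=\operatorname{Cov}_\pi(\Psi_j-\Psi_i,h).$$

*The levels.* The choice $\phi_{ij}(I)$ is allowed in the definition of $\Lambda^\epsilon$. Hence $\Lambda^\epsilon\ge e^{-(I+o(1))\epsilon^2}$. For the nearly optimal levels, Lemma 4.5(b) then gives $\limsup a_{ij}\le\phi_{ij}(I)$. Their sum is fixed, so $a_{ij}\to\phi_{ij}(I)$ and they are admissible. Moreover,
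$$\ell_{ij}(a_{ij})\sim\Lambda^\epsilon\qquad\text{for every }(i,j)\in\gamma. \tag{4.8}$$
Otherwise one of the ratios would stay above $1+\delta$ along a subsequence. Raise that level by a small multiple of $\epsilon^{-2}$, and lower the others in equal shares. By Lemma 4.5(c) the minimum would then exceed $\Lambda^\epsilon$, which is impossible.

*The upper bound.* Every cycle other than $\gamma$ has negative weight at $r=I$. So there are potentials for which $w_{ij}(I)+p_j-p_i$ is zero on $\gamma$ and negative on all other edges. Change them by $o(1)$ so that the adjusted gains
$$G_{ij}=S_{ij}-c_{ij}+p_j-p_i$$
equal $S_{ij}-a_{ij}$ on the edges of $\gamma$. On all other edges $G_{ij}\le-\eta_0<0$ on $K_I^\eta$, for small $\eta$ and large $\epsilon$.

Fix $x\in(0,1)$. For $(i,j)\in\gamma$ let $Z_i$ be the function of Lemma 4.6 at the level $a_{ij}+xs_{ij}\epsilon^{-2}$. For modes outside $\gamma$ let $Z_i=0$. We claim that, for small $\eta$ and large $\epsilon$,
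$$G_{ij}+Z_j\le Z_i\quad\text{on }K_I^\eta,\qquad i\ne j. \tag{4.9}$$
For an edge outside $\gamma$ this holds because $Z_j\le C\eta+o(1)$ by (4.7).

Now let $(i,j)$ and $(j,k)$ be consecutive edges of $\gamma$, and put $\eta_1=c_{ij}+c_{jk}-c_{ik}>0$. There are two cases.

- Where $G_{jk}\le-\eta_1/2$, we have $Z_j=o(\epsilon^{-2})$. Taking $\delta<(1-x)s_{ij}$ in (4.7), we also have
$$Z_i\ge G_{ij}+\big((1-x)s_{ij}-\delta-o(1)\big)\epsilon^{-2}.$$
This gives (4.9).

- Where $G_{jk}>-\eta_1/2$, we have $Z_j\le G_{jk}+\eta_1/2+o(1)$. Also $G_{ij}+G_{jk}=G_{ik}-\eta_1\le-\eta_1$, because either $k=i$ or $(i,k)\notin\gamma$. Hence $G_{ij}+Z_j<0\le Z_i$.

This proves the claim. For a strategy that switches only in $K_I^\eta$, sum (4.9) over the switches and use (4.6) between them. Since $f_b\ge0$, Proposition 3.1, Lemma 4.5(c) and (4.8) give
$$J(T,\tilde\mu)\le(e^{-x}+o(1))\Lambda^\epsilon T+C\epsilon^3.$$
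By Lemma 4.4, $\lambda^\epsilon\le(e^{-x}+o(1))\Lambda^\epsilon$. Now let $x\uparrow1$.

*The lower bound.* Use the strategy in the theorem, and define $Z_i$ as above with $x=1$.

Each tour of $\gamma$ collects prices that add up to at least $\sum_\gamma c_{ij}>0$. By the martingale argument behind (4.2), the prices collected in an interval $[\sigma,\sigma+1]$, up to any fixed number of switches, have conditional mean at most $C$. The conditional expected number of switches in such an interval is therefore bounded.

Apply this from the first exit from $K_I^\eta$ in each unit interval. It shows that the expected number of switches made outside $K_I^\eta$ by time $T$ is at most $C(T+1)e^{-r'\epsilon^2}$, with $r'>I$.

Let $N$ be the number of tours completed by time $T$, and let $g=\epsilon^{-2}\sum_\gamma s_{ij}$. By Proposition 3.1,
$$J(T,\mu)\ge g\,\mathbb EN-C. \tag{4.10}$$
Now sum (4.6) over the sojourns in the modes. During a sojourn the relevant $f_b$ vanishes. A completed sojourn of positive length in mode $i$ ends with $S_{ij}$ exactly at its threshold. If the belief is then in $K_I^\eta$, (4.7) gives $Z_i\le(s_{ij}+\delta+o(1))\epsilon^{-2}$. In all cases $0\le Z_i\le C\epsilon^3$. Consequently,
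$$(e^{-1}+o(1))\Lambda^\epsilon T\le(1+C\delta)\,g\,\mathbb EN+C\epsilon^3\big(1+(T+1)e^{-r'\epsilon^2}\big).$$
Combine this with (4.10). Let $T\to\infty$, then $\epsilon\to\infty$, and then $\delta\to0$. ∎

### 4.6. Proof of Proposition 3.2

(a) By Lemma 4.1, each $\phi_{ij}$ is locally Lipschitz on $(0,\infty)$. In particular $\Gamma(I)=0$. The set of $r$ at which some $\phi_{ij}$ is not differentiable is null, and so is its image under $\sum_\gamma\phi_{ij}$. For almost all costs, $\sum_\gamma c_{ij}$ avoids this image for every $\gamma$.

If two distinct cycles both have weight zero at $I$, their pair of total costs lies on a fixed locally Lipschitz curve in the plane. These totals are linearly independent functions of the cost matrix. So this too occurs only on a null set.

(b) The function $\Psi_j-\Psi_i$ is strictly monotone. Its covariance with $h$ is therefore nonzero under every belief that is not a point mass. All beliefs in $K_I$ are equivalent to $\nu$, and $\nu$ is not a point mass because $I<\infty$.

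(c) By (4.1), truncating $u$ to $[-T,0]$ changes $\pi^u$ by at most $Ce^{-\omega T}\|u\|_2$. On $[-T,0]$ we expand the exponential in $\Phi$. As $\|u\|_2\to0$, this gives
$$S_{ij}(\pi^u)=\int_0^\infty u_{-s}\cdot\operatorname{Cov}_\nu(P_s(\Psi_j-\Psi_i),h)\,ds+o(\|u\|_2).$$
Hence $\phi_{ij}(r)\sim\Sigma_{ij}\sqrt{2r}$ as $r\to0$, with $\Sigma_{ij}>0$. The formula for $I$ follows. As $t\to0$ the set $K_I$ shrinks to $\{\nu\}$, so (N) holds by continuity. ∎

### 4.7. Proof of Theorem 3.3

*The price.* By continuity, $\phi(I)=c$, and so $\hat t>0$. By the implicit function theorem, for $\pi$ near $\hat\pi$ the maximizing time $t(\pi)$ is unique and smooth. There $W$ is smooth, with differential $\alpha_{t(\pi)}$.

Let $S$ be $W$ times a smooth cutoff with values in $[0,1]$, supported in this neighbourhood and equal to $1$ near $\hat\pi$. Then $0\le S\le W$, and $\max_{K_r}S=\phi(r)$ for $r$ near $I$. As $E$ is finite, Itô's formula gives (4.4) with $y^\epsilon=y+O(\epsilon^{-2})$. Near $\hat\pi$, the identity $\pi P_{t(\pi)}\psi=0$ gives
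$$y(\pi)=-\pi(\mathcal L\alpha_{t(\pi)})=\pi(\psi),\qquad z(\pi)=\operatorname{Cov}_\pi(\alpha_{t(\pi)},h).$$
So Section 4.4 applies.

Up to an event of negligible probability, $W(\pi_*)>c$ forces $\pi_*$ into any given neighbourhood of $\hat\pi$. Hence $\ell(c)\sim\hat\pi(\psi)\,\mathbb P(W(\pi_*)>c)$. It remains to prove that $\lambda^\epsilon\sim e^{\chi/s-1}\ell(c)$.

*The value of an open period.* Let
$$V(\pi)=\sup_\tau\mathbb E_\pi\int_0^\tau\pi_t(\psi)\,dt,$$
the supremum being over bounded stopping times. We have $\pi(\alpha_t)\le\min(W(\pi),C-\beta t)$. So (4.3) gives $V=W+o(1)$ uniformly, and in particular $V\le C_0$. We claim that, uniformly near $\hat\pi$,
$$V(\pi)=W(\pi)+\epsilon^{-2}(\chi(\pi)+o(1)), \tag{4.11}$$
where $\chi(\pi)$ and $D(\pi)$ are defined as $\chi$ and $D$, with $(\pi,t(\pi))$ in place of $(\hat\pi,\hat t)$.

Choose $T_1>\hat t+1$ such that $\pi(\alpha_{T_1})<-C_0-1$ for all $\pi$. Choose a short closed interval $\mathcal T$ around $\hat t$ on which $\frac d{dt}\pi P_t\psi\le-D/2$ for all $\pi$ near $\hat\pi$. By (2.5),
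$$M_t:=\epsilon(\pi_t-\pi P_t)(\psi)=\int_0^t\operatorname{Cov}_{\pi_v}(P_{t-v}\psi,h)\cdot d\hat B_v .$$
Let $\bar M$ be the continuous Gaussian process obtained by replacing $\pi_v$ by $\pi P_v$. Writing $P_{t-v}=e^{-v\mathcal L}P_t$ and using Burkholder's inequality, we get $\sup_{t\le T_1}|M_t-\bar M_t|\to0$ in $L^4$, uniformly in $\pi$.

By Lemma 4.3(c), the following hold outside an event of exponentially small probability:

- the maximum of $\int_0^t\pi_v(\psi)dv$ over $[0,T_1]$ is attained at a zero of $\pi_t(\psi)$ in $\mathcal T$;
- $\int_0^{T_1}\pi_v(\psi)dv<-C_0$.

Continuing beyond $T_1$ gains at most $C_0$ in conditional mean. Hence $V(\pi)$ is at most the mean of this maximum, up to an exponentially small error. A lower bound comes from closing at the first zero in $\mathcal T$, or at the end of $\mathcal T$ if there is none.

Every zero $\tau\in\mathcal T$ satisfies $|\tau-t(\pi)|\le C\epsilon^{-1}\sup|M|$. Taylor expansion then gives
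$$\epsilon\,(\tau-t(\pi))=\frac{\bar M_{t(\pi)}}{D(\pi)}+o(1),\qquad\epsilon^2\int_{t(\pi)}^\tau\pi_v(\psi)\,dv=\frac{\bar M_{t(\pi)}^2}{2D(\pi)}+o(1).$$
The errors tend to zero in $L^1$, uniformly in $\pi$ and in the choice of zero. Finally, $\mathbb E_\pi\int_0^{t(\pi)}\pi_v(\psi)dv=W(\pi)$ and $\mathbb E\bar M_{t(\pi)}^2=2D(\pi)\chi(\pi)$. This proves (4.11), and shows that the stated closing rule attains it.

For the rest of the proof fix a small $\delta>0$. Let $\mathcal U$ be a neighbourhood of $\hat\pi$ on which (4.11) holds, $S=W$ and $|\chi(\pi)-\chi|\le\delta$. Take $\eta$ so small that (4.7) holds and $W$ is bounded away from $c$, from below, on $K_I^\eta\setminus\mathcal U$.

*The upper bound.* Take $Z$ at the level $b=c+(s-\chi-3\delta)\epsilon^{-2}$. For large $\epsilon$,
$$V-c+\tfrac\delta2\epsilon^{-2}\le Z\le W+o(\epsilon^{-2})\qquad\text{on }K_I^\eta .$$
On $\mathcal U$ the first inequality follows from (4.7) and (4.11), and outside $\mathcal U$ its left side is negative. The second follows from (4.7), since $0\le S\le W$ and $b\to c>0$.

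Consider a strategy that switches only in $K_I^\eta$, apart from a final closure at $T$, and let $[\sigma,\rho]$ be an open period. One can earn $W(\pi_\rho)$ in conditional mean by prolonging it by a bounded $\mathcal F_\rho$-measurable time. Therefore
$$\mathbb E\Big[\int_\sigma^\rho\pi_t(\psi)\,dt-c+Z(\pi_\rho)1_{\{\rho<T\}}\ \Big|\ \mathcal F_\sigma\Big]\le V(\pi_\sigma)-c+o(\epsilon^{-2})\le Z(\pi_\sigma).$$
Sum over the open periods, and use (4.6) on the closed ones. With Lemma 4.4 this gives
$$\lambda^\epsilon\le(1+o(1))\,\ell(b)\sim e^{(\chi+3\delta)/s-1}\ell(c).$$

*The lower bound.* Take $Z$ at the level $b=c+(s-\chi)\epsilon^{-2}$. Wait until $S(\pi_t)\ge b$. If the belief is then in $K_I^\eta$, open and use the closing rule above. Otherwise do nothing. In either case resume waiting $T_1$ time units later.

Let $N$ and $N'$ count the two kinds of hits by time $T$. Then $\mathbb EN'\le C(T+1)e^{-r'\epsilon^2}$ with $r'>I$. Each opening takes place in $\mathcal U$ and earns at least $(s-2\delta)\epsilon^{-2}$ in conditional mean. So $J\ge(s-2\delta)\epsilon^{-2}\mathbb EN-C$.

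Summing (4.6) over the waiting periods, as in Section 4.5, gives
$$(1+o(1))\,\ell(b)\big(T-T_1\mathbb E[N+N']\big)\le(s+2\delta)\epsilon^{-2}\,\mathbb EN+C\epsilon^3(1+\mathbb EN').$$
Since $\ell(b)=o(\epsilon^{-2})$ by Lemma 4.3(a), we obtain
$$\lambda^\epsilon\ge\Big(\frac{s-2\delta}{s+2\delta}+o(1)\Big)e^{\chi/s-1}\ell(c).$$
Letting $\delta\to0$ completes the proof. ∎

## 5. Examples

In both examples we use the data of [O18], namely $h(x)=\psi_1(x)=x$ and $\psi_0=0$. We write $c=c_{01}+c_{10}$. The problems are balanced, and by symmetry $a_{01}=a_{10}=c/2$.

**Reflected Brownian motion.** Let $X$ be Brownian motion reflected in $[-1,1]$, so that the filter is not Gaussian. Then $\Psi_1(x)=x-x^3/3$. Short bursts of control produce beliefs close to the normalized measures $e^{nx}\nu(dx)$, so $\phi_{01}(r)\uparrow2/3$. Thus $I<\infty$ exactly when $c<4/3$. For $c\ge4/3$, Proposition 3.1 gives $\lambda^\epsilon=0$.

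By Proposition 3.2(a) and (b), Theorem 3.2 applies for almost every $c\in(0,4/3)$. It is asymptotically optimal to open when
$$\mathbb E\big[X_t-X_t^3/3\mid\mathcal F_t\big]\ge c/2+\phi_{01}'(I)\,\epsilon^{-2},$$
and to close when this statistic falls to the opposite level. The relevant statistic is not the conditional mean. An expansion in eigenfunctions gives, as $c\to0$,
$$I\sim\frac{c^2}{8\Sigma_{01}^2},\qquad\Sigma_{01}^2=\frac{2^{19}}{\pi^{14}}\sum_{k,l\ge1\text{ odd}}\frac1{k^6l^6(k^2+l^2)}\approx0.02875 .$$

**A two-state signal.** Let $X$ jump between $\pm1$ at rate $1$, and let $0<c<1$. Then $\Psi_1(x)=x/2$, and the conditional mean solves
$$dm_t=-2m_t\,dt+\epsilon^{-1}(1-m_t^2)\,d\hat B_t .$$
The least action needed to reach $m$ is $U(m)=2m^2/(1-m^2)$, so $I=U(c)$. The stationary density is proportional to $(1-m^2)^{-2}e^{-\epsilon^2U(m)}$, and Theorem 3.2 gives
$$\lambda^\epsilon\sim\frac1{\epsilon\sqrt{8\pi}}\exp\Big(-1-\frac{2c^2\epsilon^2}{1-c^2}\Big).$$
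Optimizing a symmetric threshold directly, by means of the scale function and speed measure, gives the same expression. With free switching the value is $\mathbb Em^+\sim1/(\epsilon\sqrt{8\pi})$, so the exponential factor is exactly the effect of the costs.

## 6. Summary and conclusion

For uniformly mixing signals on compact spaces and almost all costs, we have identified the exponential rate at which observations lose their value as the noise grows. Under the hypotheses of Theorems 3.2 and 3.3 we have also found the value to leading order. The reason a scalar description suffices is that, near the beliefs at which switches occur, the ratio of variance to drift of the price is asymptotically constant.

Three questions remain. The sharp formula has not been proved for unbalanced problems with more than two modes or infinitely many states. The stationary tails in our formulas have not been evaluated in closed form in general. Finally, our assumptions exclude non-compact signals, including the unreflected Brownian motion of [O18].
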